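# Highlights

Claude

*Autonomous unpublished manuscript*

- Sharp form of the local convergence condition for quasi-Newton variable preconditioning of semismooth operators
- A necessary and sufficient condition for one-step energy contraction on a class of potential operators with a quadratic majorant
- Global, mesh-independent convergence in von Mises elasto-plasticity for every hardening parameter $\bar\alpha<1$, with optimal one-step factors

# Quasi-Newton variable preconditioning for nonsmooth potential operators: global convergence under a quadratic majorant and optimal one-step factors in elasto-plasticity

## Abstract

Karátson, Sysala and Béreš proved that the quasi-Newton/variable preconditioning (QNVP) method converges locally for semismooth elliptic operators, provided that a smallness condition holds. We first determine the sharp form of that condition, apart from the borderline case. We then consider strongly monotone Lipschitz potential operators whose energy has a quadratic majorant at the current iterate. For this class we characterize the preconditioners that reduce the energy error by a prescribed factor in one step. This yields global linear convergence without smallness or semismoothness assumptions.

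The majorant is available in von Mises elasto-plasticity with hardening parameter at most $\bar\alpha<1$. For the preconditioner used in the computations of those authors, every step multiplies the energy error by at most $\bar\alpha^2$, from any initial guess and on any mesh. A modified weight gives $(\bar\alpha/(2-\bar\alpha))^2$. Both one-step factors are optimal. Linear convergence persists for Galerkin inner solves with any fixed relative energy tolerance below one.

**Keywords:** nonlinear operator equation, variable preconditioning, quadratic majorant, global convergence, elasto-plasticity

**MSC:** 47J25, 65J15, 65N12, 74C05, 90C25

## 1. Introduction

We study the equation

$$F(u^*)=0 \tag{1.1}$$

for a Lipschitz continuous, strongly monotone operator $F$ in a real Hilbert space $H$. The operator need not be differentiable. The QNVP method is the iteration

$$u_{n+1}=u_n-\frac{2}{M_n+m_n}B_n^{-1}F(u_n), \tag{1.2}$$

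where $0<m_n\le M_n$ and the self-adjoint operators $B_n$ approximate a generalized derivative $F^o$:

$$m_nB_n\le F^o(u_n)\le M_nB_n. \tag{1.3}$$

Throughout the paper we write

$$C_n:=\frac{M_n+m_n}{2}B_n,\qquad q_n:=\frac{M_n-m_n}{M_n+m_n}.$$

For smooth operators the method converges locally with asymptotic factor at most $\limsup q_n$, see [2] and, for nonlinear elasticity, [3].

Karátson, Sysala and Béreš [1] extended the analysis to semismooth operators with $\beta_2I\le F^o\le\beta_1I$. Let $q=(M_{\max}-m_{\min})/(M_{\max}+m_{\min})$, where $m_{\min}\le m_n\le M_n\le M_{\max}$. Theorems 3 and 4 and Corollary 1 of [1] give local linear convergence if

$$\frac{\beta_1}{\beta_2}\,q<1\qquad\text{or}\qquad\sqrt{\frac{\gamma_{\max}}{\gamma_{\min}}}\;q<1. \tag{1.4}$$

Here $\gamma_{\min}F^o(u^*)\le F^o(u_n)\le\gamma_{\max}F^o(u^*)$ near the solution. In elasto-plasticity, the first condition leads to $\bar\alpha<0.456$ for the variable preconditioner and $\bar\alpha<0.585$ for the fixed one. The second condition involves the unknown solution. The experiments in [1], however, converge from $u_0=0$ even for $\bar\alpha=0.9$.

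Our first aim is to settle what can be proved at the abstract level. Section 2 contains two answers.

- Under the assumptions of [1], the ratio $\beta_1/\beta_2$ in (1.4) can be replaced by its square root. Whenever $q\sqrt{\beta_1/\beta_2}>1$, there is an example that diverges from points arbitrarily close to $u^*$ (Theorem 1).
- Suppose that $F$ has a potential and that $M_nB_n$ defines a quadratic majorant of this potential at $u_n$. This strengthens the upper bound in (1.3). Then $\sup q_n<1$ and the lower bound in (1.3) suffice for global convergence (Theorem 3). The result rests on our main theorem, an exact criterion for one-step contraction (Theorem 2).

Our second aim is to remove the restrictions in elasto-plasticity. Sections 3 and 4 show that the majorant exists for the preconditioners of [1], and give explicit global factors for every $\bar\alpha<1$ (Theorem 4). Section 5 treats inexact inner solvers. Section 6 shows that the factors of Theorem 4 cannot be lowered.

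Proving convergence by quadratic majorants is a classical idea. It underlies the Kačanov method [4] and relaxed half-quadratic algorithms [5]. Energy contraction for the Kačanov method and its damped version is established in [6,7], and asymptotic rates for twice differentiable objectives in [8]. Our contribution is the exact factor, which matters most for over-relaxed steps such as (1.2). In the setting of Theorem 3(2), the customary descent argument gives an iteration bound of order $(M_n/m_n)^2$, whereas ours is of order $M_n/m_n$.

The closest sharp result is due to Taylor, Hendrickx and Glineur [9]. They found the exact contraction factor of the gradient method when the upper curvature bound holds at all points. Theorem 2 contains their function-value estimate for the unconstrained method, and the weights $r$, $1-r$, $r(1-r)$ in our Lemma 1 are those of their proof. Here the upper bound may be sharper at the current iterate than elsewhere, which is what a variable preconditioner exploits. Different weakenings of smoothness are studied in [10,11]. The use of Huber-type functions as extremal examples is taken from [12].

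## 2. The QNVP method: abstract results

Operators denoted by $A,B_n,C,L,U,\Lambda$ are bounded and self-adjoint, and inequalities between them refer to quadratic forms. "Positive definite" means bounded below by a positive multiple of $I$. For $A\ge0$ we put $\|h\|_A^2=\langle Ah,h\rangle$.

### 2.1. Semismooth operators: the local threshold

**Assumptions 2.1.** We have $F(u^*)=0$, and for $u$ near $u^*$ there are self-adjoint operators $F^o(u)$ with the following properties.

- (i) $\|F(u)-F^o(u)(u-u^*)\|=o(\|u-u^*\|)$ as $u\to u^*$.
- (ii) $\gamma_2A\le F^o(u)\le\gamma_1A$ for a positive definite $A$ and constants $\gamma_1\ge\gamma_2>0$.

These follow from Assumptions (A1)–(A4) of [1], with $A=I$ and $\gamma_i=\beta_i$. We read the semismoothness assumption (A4) as it is used in the proofs of [1], with $F^o$ evaluated at the moving point.

**Theorem 1.** (Local threshold.)

(1) *Let Assumptions 2.1 and (1.3) hold, and put $\kappa=\gamma_1/\gamma_2$. Then*

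$$\|u_{n+1}-u^*\|_A\le\sqrt\kappa\,q_n\|u_n-u^*\|_A+o(\|u_n-u^*\|).$$

*Hence (1.2) converges locally and linearly if $\sqrt\kappa\,\sup q_n<1$.*

(2) *Let $\beta_1>\beta_2>0$ and $q\in(0,1)$ satisfy $q\sqrt{\beta_1/\beta_2}>1$. There is a piecewise linear potential operator $F$ on $\mathbb R^2$ with $\beta_2I\le F^o\le\beta_1I$ that has the following property. For certain $u_0$ arbitrarily close to $u^*$, and certain $B_n$ satisfying (1.3) with $m_n=1-q$ and $M_n=1+q$, we have $\|u_n\|\to\infty$.*

*Proof.* (1) This is the argument of [1, Theorem 4], with $A$ in place of $F^o(u^*)$. Put $A_n=F^o(u_n)$ and $e_n=u_n-u^*$. Then

$$e_{n+1}=(I-C_n^{-1}A_n)e_n-C_n^{-1}\big(F(u_n)-A_ne_n\big).$$

By (1.3), $(1-q_n)C_n\le A_n\le(1+q_n)C_n$. So the operators $C_n^{-1}$ are uniformly bounded, and the last term is $o(\|e_n\|)$. The operator $I-C_n^{-1}A_n$ is self-adjoint for the $A_n$-inner product and has spectrum in $[-q_n,q_n]$. By (ii), its $A$-norm is at most $\sqrt\kappa\,q_n$.

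(2) For $K>0$ consider the Moreau envelope

$$\psi(u)=\min_{v\in\mathbb R^2}\Big\{\frac K2\|v\|_\infty^2+\frac12\|u-v\|^2\Big\},$$

which is convex and continuously differentiable. Let $s\ge t$ be the moduli of the two coordinates of $u$. Then

$$\psi(u)=\frac{Ks^2}{2(K+1)}\quad\text{if }(K+1)t\le s,\qquad\psi(u)=\frac{\|u\|^2}2-\frac{(s+t)^2}{2(K+2)}\quad\text{otherwise}.$$

Thus $\psi$ is quadratic on each of eight cones, with Hessians between $0$ and $I$.

Put $F(u)=\beta_2u+(\beta_1-\beta_2)\psi'(u)$, so that $u^*=0$. For $u\ne0$, let $F^o(u)$ be the matrix of $F$ on a cone containing $u$. On the two coordinate axes this matrix is $\operatorname{diag}(b,\beta_2)$ and $\operatorname{diag}(\beta_2,b)$, respectively, where

$$b=\beta_2+(\beta_1-\beta_2)\frac K{K+1}.$$

Let $F^o(0)=\frac12(b+\beta_2)I$, the mean of these two matrices. For every $u$ and all $v$ near $u$, we have $F(v)-F(u)=F^o(v)(v-u)$. So $F$ is strongly semismooth.

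Choose $K$ with $q\sqrt{b/\beta_2}>1$, and set

$$A_n=F^o(u_n),\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B_n=A_n^{1/2}(I-qJ)^{-1}A_n^{1/2}.$$

The eigenvalues of $I-qJ$ are $1\pm q$, so (1.3) holds. The iteration becomes $u_{n+1}=qA_n^{-1/2}JA_n^{1/2}u_n$. It maps each coordinate axis to the other and multiplies the length by $q\sqrt{b/\beta_2}>1$. $\square$

In this example one can take $\gamma_{\max}/\gamma_{\min}\le\beta_1/\beta_2$. Hence the second condition in (1.4) cannot be relaxed either, except possibly in the case of equality. To go further, we need information that (1.3) does not contain.

### 2.2. Potential operators with a quadratic majorant

Let $F=\Phi'$ for a continuously differentiable $\Phi:H\to\mathbb R$, and put

$$D(u,h):=\Phi(u+h)-\Phi(u)-\langle F(u),h\rangle.$$

**Assumptions 2.2.** A point $u\in H$ and positive definite operators $L\le U\le\Lambda$ are given.

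- (G1) The functionals $\Phi-\frac12\|\cdot\|_L^2$ and $\frac12\|\cdot\|_\Lambda^2-\Phi$ are convex.
- (G2) $D(u,h)\le\frac12\|h\|_U^2$ for all $h\in H$.

Condition (G1) is equivalent to

$$\|v-w\|_L^2\le\langle F(v)-F(w),v-w\rangle\le\|v-w\|_\Lambda^2\qquad(v,w\in H).$$

Condition (G2) concerns only the given point $u$. Under (G1), equation (1.1) has a unique solution, and the energy error $\mathcal E(v):=\Phi(v)-\Phi(u^*)$ satisfies

$$\tfrac12\|v-u^*\|_L^2\le\mathcal E(v)\le\tfrac12\|v-u^*\|_\Lambda^2. \tag{2.1}$$

#### 2.2.1. An exact contraction criterion

Put $P=U-L$ and $S=\Lambda-L$. For $r\in(0,1)$ define

$$\|w\|_{\mathcal H_r}^2:=\inf_{w_1+w_2=w}\Big\{\frac2{1+r}\|w_1\|_P^2+\frac2{1-r}\|w_2\|_S^2\Big\}. \tag{2.2}$$

This infimum is the quadratic form of a bounded nonnegative operator $\mathcal H_r$, the parallel sum of $\frac2{1+r}P$ and $\frac2{1-r}S$ [13]. For invertible $P$ it is the weighted harmonic mean

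$$\mathcal H_r=\Big(\frac{1+r}2P^{-1}+\frac{1-r}2S^{-1}\Big)^{-1}.$$

For a positive definite $C$, our criterion is

$$(1-r)C\le L\qquad\text{and}\qquad\mathcal H_r\le(1+r)C-L. \tag{2.3}$$

The second inequality follows from either of the two simpler conditions

$$2U\le(1+r)^2C+(1-r)L, \tag{2.4}$$

$$U+\frac{1-r}{1+r}\Lambda\le2C. \tag{2.5}$$

To see this, take $w_2=0$ and $w_2=\frac{1-r}2w$, respectively, in (2.2).

**Lemma 1.** *Let Assumptions 2.2 and (2.3) hold. Then, for all $d,y\in H$,*

$$D(u,d)-\|d\|_C^2\le(1-r^2)\big(D(u,y)-\langle Cd,y\rangle\big). \tag{2.6}$$

*Proof.* Put $g(h)=D(u,h)-\frac12\|h\|_L^2$. Both $g$ and $\frac12\|\cdot\|_S^2-g$ are convex, and $0\le g\le\frac12\|\cdot\|_P^2$.

Let $w=d-(1-r)y$. Take any splitting $w=w_1+w_2$ and put $h=w_2/(1-r)$. Since $d=(1-r)(y+h)+r(w_1/r)$, convexity gives

$$g(d)\le(1-r)g(y+h)+\frac1{2r}\|w_1\|_P^2.$$

Next, $g(y+z)\le g(y)+\langle g'(y),z\rangle+\frac12\|z\|_S^2$ for all $z$. Add this inequality for $z=h$ to $r$ times the same inequality for $z=-h/r$. The linear terms cancel. Since $g(y-h/r)\ge0$, we obtain

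$$g(y+h)\le(1+r)g(y)+\frac{1+r}{2r}\|h\|_S^2.$$

Combining the two estimates gives

$$g(d)-(1-r^2)g(y)\le\frac{1+r}{4r}\Big(\frac2{1+r}\|w_1\|_P^2+\frac2{1-r}\|w_2\|_S^2\Big).$$

Put $Z=L-(1-r)C$. By (2.3), $Z\ge0$ and $\mathcal H_r\le2rC-Z$. Taking the infimum over all splittings, we get

$$g(d)-(1-r^2)g(y)\le\frac{1+r}2\|w\|_C^2-\frac{1+r}{4r}\|w\|_Z^2. \tag{2.7}$$

Now let $Q(h)=\frac12\|h\|_L^2-\langle Cd,h\rangle$. Substituting $L=(1-r)C+Z$ gives the identity

$$Q(d)-(1-r^2)Q(y)=-\frac{1+r}2\|w\|_C^2+\frac12\|d\|_Z^2-\frac{1-r^2}2\|y\|_Z^2. \tag{2.8}$$

The sum of the right-hand sides of (2.7) and (2.8) equals

$$-\frac{1-r}{4r}\|d-(1+r)y\|_Z^2\le0.$$

Since $g(h)+Q(h)=D(u,h)-\langle Cd,h\rangle$, this proves (2.6). $\square$

**Theorem 2.** (Exact criterion.) *Let $L\le U\le\Lambda$ and $C$ be positive definite, let $u\in H$, and let $r\in(0,1)$. The estimate*

$$\mathcal E\big(u-C^{-1}F(u)\big)\le r^2\,\mathcal E(u) \tag{2.9}$$

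*holds for every $\Phi$ satisfying (G1) and (G2) if and only if (2.3) holds.*

*Proof. Sufficiency.* For $d=-C^{-1}F(u)$ we have $D(u,h)-\langle Cd,h\rangle=\Phi(u+h)-\Phi(u)$. With $y=u^*-u$, inequality (2.6) becomes

$$\Phi(u+d)-\Phi(u)\le-(1-r^2)\mathcal E(u),$$

which is (2.9).

*Necessity.* First apply (2.9) to $\Phi(v)=\frac12\|v-u^*\|_L^2$, with $u^*$ arbitrary. This gives $\|I-C^{-1}L\|_L\le r$, that is,

$$(1-r)C\le L\le(1+r)C.$$

Suppose that the second inequality in (2.3) fails. Then some $d$ satisfies

$$t_0:=\|d\|_{\mathcal H_r}^2>(1+r)\|d\|_C^2-\|d\|_L^2\ge0. \tag{2.10}$$

Put $p=\mathcal H_rd\ne0$ and

$$k_P=\sup_h\{2\langle p,h\rangle-\|h\|_P^2\},\qquad k_S=\sup_h\{2\langle p,h\rangle-\|h\|_S^2\}.$$

By (2.2), maximizing separately over $w_1$ and $w_2$,

$$\frac{1+r}2k_P+\frac{1-r}2k_S=\sup_w\{2\langle p,w\rangle-\|w\|_{\mathcal H_r}^2\}=t_0.$$

Hence $0<k_S\le k_P<\infty$. Scaling $h$ in the two suprema gives

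$$\langle p,h\rangle^2\le k_P\|h\|_P^2,\qquad\langle p,h\rangle^2\le k_S\|h\|_S^2. \tag{2.11}$$

Let $t_1=(k_P-k_S)/2\ge0$, so that $t_0=(1+r)t_1+k_S$. Define

$$\varphi(t)=\max_{0\le s\le1}\Big\{s(t-t_1)-\frac{k_S}2s^2\Big\}.$$

This function vanishes for $t\le t_1$. It equals $(t-t_1)^2/(2k_S)$ on $[t_1,t_1+k_S]$, and $t-t_1-k_S/2$ beyond that interval. It is convex, and $\varphi'$ has Lipschitz constant $1/k_S$. Since $st_1\ge s^2t_1$ on $[0,1]$, we also have $\varphi(t)\le t^2/(2k_P)$.

By these properties and (2.11), the functional

$$\Phi(u+h)=\tfrac12\|h\|_L^2-\langle Cd,h\rangle+\varphi(\langle p,h\rangle)$$

satisfies (G1) and (G2). Moreover, $\Phi(u)=0$ and $-C^{-1}F(u)=d$.

Take $y=d/(1+r)$. Then

$$\varphi(\langle p,d\rangle)=rt_1+\frac{k_S}2,\qquad\varphi(\langle p,y\rangle)=\frac{k_S}{2(1+r)^2}.$$

Therefore, by (2.10),

$$\Phi(u+d)-(1-r^2)\Phi(u+y)=\frac r{1+r}\Big(t_0+\|d\|_L^2-(1+r)\|d\|_C^2\Big)>0.$$

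As $\Phi(u+y)\ge\Phi(u^*)$ and $\Phi(u)=0$, this contradicts (2.9). $\square$

**Remark 1.** If $U=\Lambda$, then (2.3) reduces to $(1-r)C\le L$ and $\Lambda\le(1+r)C$. For multiples of the identity, this is the rate in [9, Theorem 3.3].

For the Kačanov step $C=U$ with $L\ge\lambda U$, $\lambda\in(0,1)$, condition (2.4) holds with $r=1-\lambda$. The energy factor is then $(1-\lambda)^2$. For shear-thinning laws, $\lambda$ can be taken to be the ratio of the extreme moduli. The uniform factor in [6, Remark 3.3] is $1-\lambda/4$; that paper also gives solution-dependent refinements.

#### 2.2.2. Global convergence of the QNVP method

For $q\in[0,1)$, let $\varrho(q)$ be the nonnegative root of $r^2+(1+q)r-3q$:

$$\varrho(q)=\tfrac12\Big(\sqrt{q^2+14q+1}-1-q\Big).$$

Evaluating the polynomial at $q$, $3q$ and $(1+q)/2$ shows that

$$q\le\varrho(q)\le\min\{3q,(1+q)/2\}<1.$$

**Theorem 3.** (Global linear convergence.) *Let $F=\Phi'$ satisfy (G1) with $L=\beta_2I$ and $\Lambda=\beta_1I$. Let $u_0\in H$ be arbitrary, let the $B_n$ in (1.2) be positive definite, and assume that*

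$$D(u_n,h)\le\frac{M_n}2\|h\|_{B_n}^2\qquad(h\in H). \tag{2.12}$$

*Then $\mathcal E(u_{n+1})\le r_n^2\,\mathcal E(u_n)$ in each of the following cases.*

(1) *If $m_nB_n\le\beta_1I$, as follows from (1.3) and $F^o\le\beta_1I$, one can take*

$$r_n=\max\Big\{1-\frac{\beta_2}{\beta_1}(1-q_n),\ \sqrt{q_n}\Big\}.$$

(2) *If $m_n\|v-w\|_{B_n}^2\le\langle F(v)-F(w),v-w\rangle$ for all $v,w$, one can take $r_n=\varrho(q_n)$. No smaller factor depending only on $q_n$ is valid.*

*In both cases the method converges linearly whenever $\sup q_n<1$.*

*Proof.* We omit the index $n$. Put $U=MB=(1+q)C$. Let $\lambda=(1-q)\beta_2/\beta_1$ in case (1), and $\lambda=1-q$ in case (2). Assumptions 2.2 then hold with $L=\lambda C$ and with $\Lambda$ a sufficiently large multiple of $C$.

By Theorem 2 and (2.4), it suffices to check, for every $r\in(0,1)$ with $r\ge r_n$, that

$$1-r\le\lambda,\qquad2(1+q)\le(1+r)^2+(1-r)\lambda.$$

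The first inequality is immediate in both cases. In case (1), the right-hand side of the second is at least $(1+r)^2+(1-r)^2=2+2r^2\ge2+2q$. In case (2), the second inequality is $r^2+(1+q)r-3q\ge0$, which holds for $r\ge\varrho(q)$. Convergence in norm follows from (2.1).

For optimality, take $H=\mathbb R$, $B=C=1$, $L=m=1-q$ and $U=M=1+q$. As $\Lambda\to\infty$, we have $\mathcal H_r\to4q/(1+r)$. If $0<r<\varrho(q)$, this limit exceeds $(1+r)C-L=r+q$. So (2.3) fails for large $\Lambda$, and Theorem 2 supplies a counterexample. $\square$

**Remark 2.** In case (2), the customary argument combines (2.12) at the single point $u_{n+1}$ with the bound $2m_n\mathcal E(u_n)\le\|F(u_n)\|_{B_n^{-1}}^2$. It yields the energy factor $1-(1-q_n)^2$. Theorem 3 gives

$$\varrho(q_n)^2\le1-\tfrac34(1-q_n).$$

This is the gain of one power of $M_n/m_n$ mentioned in the introduction.

## 3. The elasto-plastic problem

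### 3.1. The equation and its discretization

We use the model of [1]. Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, clamped on a boundary part $\Gamma_D$ of positive measure. Let $H$ be any closed subspace of $H_D^1(\Omega)^3$. Thus both the continuous problem and its conforming finite element discretizations are covered.

Write $\varepsilon(u)$ for the symmetric gradient, $\operatorname{vol}A=\frac13(\operatorname{tr}A)I$ and $\operatorname{dev}A=A-\operatorname{vol}A$. For a bounded linear load functional $\ell$, define

$$\langle F(u),v\rangle=\int_\Omega\Big(3k\operatorname{vol}\varepsilon(u)+2\mu\big(x,|\operatorname{dev}\varepsilon(u)|^2\big)\operatorname{dev}\varepsilon(u)\Big):\varepsilon(v)-\ell(v).$$

**Assumptions 3.1.** The functions $k,\mu_0\in L^\infty(\Omega)$ have positive lower bounds. The function $\alpha$ is measurable, and $0\le\alpha\le\bar\alpha$ for a constant $\bar\alpha\in(0,1)$. The coefficient $\mu(x,z)$ is measurable in $x$ and continuous in $z\ge0$. For almost every $x$:

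- (i) $\mu(x,\cdot)$ is nonincreasing, and $\mu\le\mu_0$;
- (ii) $\xi(t):=\mu(x,t^2)t$ satisfies $\xi(t)-\xi(s)\ge(1-\alpha)\mu_0(t-s)$ for $t\ge s\ge0$.

We put $\theta:=1-\bar\alpha$. We also fix a Borel function $\underline\mu(x,z)$, the tangent modulus, of which we use only

$$(1-\alpha)\mu_0\le\underline\mu\le\mu.$$

The main example is the von Mises law with linear hardening and yield stress $Y$:

$$(\mu,\underline\mu)=\begin{cases}(\mu_0,\ \mu_0)&\text{if }2\mu_0\sqrt z\le Y,\\[1mm]\Big((1-\alpha)\mu_0+\dfrac{\alpha Y}{2\sqrt z},\ (1-\alpha)\mu_0\Big)&\text{otherwise.}\end{cases} \tag{3.1}$$

The regularized laws of [1] also satisfy Assumptions 3.1, with $\bar\alpha$ independent of the regularization parameter; see [1, (3.24)].

### 3.2. Properties of the operators

The potential of $F$ is

$$\Phi(u)=\int_\Omega\Big(\frac{3k}2|\operatorname{vol}\varepsilon(u)|^2+W(x,\operatorname{dev}\varepsilon(u))\Big)-\ell(u),\qquad W(x,A)=\int_0^{|A|^2}\mu(x,z)\,dz.$$

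**Lemma 2.** *For almost every $x$ and every $A\in\mathbb R^{3\times3}$, the function $W(x,\cdot)$ satisfies Assumptions 2.2 at $A$ with the scalars*

$$L=2(1-\alpha)\mu_0,\qquad U=2\mu(x,|A|^2),\qquad\Lambda=2\mu_0.$$

*Proof.* We have $W(x,A)=2\int_0^{|A|}\xi$, and $L\le U\le\Lambda$ by (i) and (ii). The functions

$$\xi(t)-(1-\alpha)\mu_0t\qquad\text{and}\qquad\mu_0t-\xi(t)=(\mu_0-\mu(x,t^2))\,t$$

are nonnegative and nondecreasing. Their integrals over $[0,|A|]$ are therefore convex in $A$, which gives (G1).

Since $\mu$ is nonincreasing, we have the classical Kačanov inequality

$$W(x,A+G)\le W(x,A)+\mu(x,|A|^2)\big(|A+G|^2-|A|^2\big).$$

This is (G2). $\square$

For a weight $b\in L^\infty(\Omega)$, define

$$\langle B[b]h,v\rangle=\int_\Omega\big(3k\operatorname{vol}\varepsilon(h):\operatorname{vol}\varepsilon(v)+2b\operatorname{dev}\varepsilon(h):\operatorname{dev}\varepsilon(v)\big).$$

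By Korn's inequality, the elastic operator $B[\mu_0]$ is positive definite. We denote its norm by $\|\cdot\|_{el}$. By Lemma 2, $\Phi$ satisfies (G1) with

$$L=B[(1-\alpha)\mu_0]\ge\theta B[\mu_0],\qquad\Lambda=B[\mu_0]. \tag{3.2}$$

## 4. The QNVP method in elasto-plasticity

### 4.1. Preconditioners

Let $\mu_n^s$ and $\mu_n^t$ be the values of $\mu$ and $\underline\mu$ at $z=|\operatorname{dev}\varepsilon(u_n)|^2$. We call a measurable weight $\mu_n$ *admissible* if $\theta\mu_0\le\mu_n\le\mu_0$. For such a weight we use (1.2) with

$$B_n=B[\mu_n],\qquad m_n=\min\Big\{1,\operatorname*{ess\,inf}_\Omega\frac{\mu_n^t}{\mu_n}\Big\},\qquad M_n=\max\Big\{1,\operatorname*{ess\,sup}_\Omega\frac{\mu_n^s}{\mu_n}\Big\}. \tag{4.1}$$

Then $\theta\le m_n\le1\le M_n\le1/\theta$, and Lemma 2 gives the majorant (2.12).

Preconditioner 1 of [1] allows any weight with $\mu_n^t\le\mu_n\le\mu_n^s$. The computations there use the arithmetic mean of these two bounds. Preconditioner 2 is the choice $\mu_n=\mu_0$. A weight kept from an earlier step is also admissible, provided that $m_n$ and $M_n$ are computed by (4.1).

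We add **Preconditioner 3**, which is used with unit step length:

$$\mu_n=\tfrac12\big(\mu_n^s+(1-\alpha)\mu_0\big),\qquad u_{n+1}=u_n-B[\mu_n]^{-1}F(u_n). \tag{4.2}$$

For the law (3.1), this weight differs from the arithmetic mean only in the elastic zone, where it equals $(1-\alpha/2)\mu_0$.

### 4.2. Convergence

**Theorem 4.** *Let Assumptions 3.1 hold and let $u_0\in H$ be arbitrary. Then, for all $n$,*

$$\mathcal E(u_{n+1})\le r^2\,\mathcal E(u_n),\qquad\|u_n-u^*\|_{el}\le\frac{r^n}{\sqrt{1-\bar\alpha}}\,\|u_0-u^*\|_{el},$$

*with the following values of $r<1$.*

(a) *For (1.2), (4.1) with arbitrary admissible weights,*

$$r=\frac{\bar\alpha(3-2\bar\alpha)}{2-\bar\alpha}.$$

(b) *For (1.2), (4.1) with $\mu_n=\omega\mu_n^s+(1-\omega)\mu_n^t$ and a constant $\omega\in[\frac12,1]$, or with $\mu_n=\mu_0$,*

$$r=\bar\alpha.$$

(c) *For the iteration (4.2),*

$$r=\frac{\bar\alpha}{2-\bar\alpha}.$$

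*Proof.* Write the step as $-C_n^{-1}F(u_n)$ with $C_n=c_nB[\mu_n]$. Here $c_n=(M_n+m_n)/2$ in (a) and (b), and $c_n=1$ in (c). We verify (2.3) at each material point, separately for the deviatoric and volumetric energies.

Divide these two energies by $2\mu_0$ and $3k$, respectively. By Lemma 2, the parameters become $L=\lambda$, $U=s$, $\Lambda=1$ and $C=c:=c_nb$. In the deviatoric part,

$$\lambda=1-\alpha,\qquad s=\mu_n^s/\mu_0,\qquad b=\mu_n/\mu_0.$$

In the volumetric part, $\lambda=s=b=1$. In both parts $\theta\le\lambda\le s\le1$ and $\theta\le b\le1$. In cases (a) and (b) we also have $s\le M_nb$.

By (2.4) and (2.5), it suffices to prove $(1-r)c\le\lambda$ together with one of

$$2s\le(1+r)^2c+(1-r)\lambda, \tag{4.3}$$

$$2c-s\ge\frac{1-r}{1+r}. \tag{4.4}$$

*Case (a).* Here $1-r=2\theta^2/(1+\theta)$ and $c\le(1+\theta)/(2\theta)$, so $(1-r)c\le\theta\le\lambda$. Condition (4.4) holds because

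$$2c-s\ge m_nb\ge\theta^2\ge\frac{\theta^2}{1+\theta-\theta^2}=\frac{1-r}{1+r}.$$

*Case (b).* We claim that

$$M_n+m_n\le2,\qquad m_n\ge\theta M_n.$$

For $\mu_n=\mu_0$ this is clear, since $M_n=1$. For the other weights, put $\chi=\operatorname{ess\,sup}\mu_n^s/\mu_n^t\in[1,1/\theta]$. Then

$$M_n=\frac\chi{\omega\chi+1-\omega},\qquad m_n=\frac1{\omega\chi+1-\omega},$$

and the claim follows from $\omega\ge\frac12$.

Consequently $\frac{1+\theta}2s\le c\le1$. Since $r=1-\theta$, we have $(1-r)c\le\lambda$. If $s\ge1/(2-\theta)$, then

$$2c-s\ge\theta s\ge\frac\theta{2-\theta}=\frac{1-r}{1+r},$$

which is (4.4). If $s<1/(2-\theta)$, then $s\le2/(3-\theta)$, and

$$2s-(1+r)^2c\le s\Big(2-\frac{(2-\theta)^2(1+\theta)}2\Big)=\frac{s\theta^2(3-\theta)}2\le\theta^2\le(1-r)\lambda.$$

This is (4.3).

*Case (c).* Here $c=(s+\lambda)/2$ and $r=(1-\theta)/(1+\theta)$. Hence

$$(1-r)c\le\frac{\theta(1+\lambda)}{1+\theta}\le\lambda,\qquad2c-s=\lambda\ge\theta=\frac{1-r}{1+r}.$$

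*Passage to $H$.* Let $d,y\in H$. At almost every point, apply Lemma 1 on $\mathbb R^{3\times3}$ to the two energies, using the corresponding parts of $\varepsilon(u_n)$, $\varepsilon(d)$ and $\varepsilon(y)$. Undo the normalization, add, and integrate. This gives (2.6) for $\Phi$ with $u=u_n$ and $C=C_n$. We also obtain $(1-r)C_n\le L$, with $L$ as in (3.2).

The energy estimate now follows as in the sufficiency part of Theorem 2. The norm estimate follows from (2.1) and (3.2). $\square$

**Remark 3.** Theorem 4 removes from [1, Corollaries 4 and 5] the closeness of $u_0$ to $u^*$, the numerical bounds on $\bar\alpha$, and Assumption (A6). It does not use semismoothness, so it also applies in $H_D^1(\Omega)^3$. Its constants do not depend on the mesh, the load, the elastic contrast or the regularization parameter.

For the fixed weight $\mu_n=\mu_0$, the estimate in (b) can also be deduced from [9]. The new cases are the variable weights.

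## 5. Inexact solution of the linearized equations

In [1] the linear systems are solved approximately by the deflated conjugate gradient method. In exact arithmetic, with the standard initialization, its iterates are energy projections of the exact solution onto subspaces [14]. We therefore consider approximations $d$ of $\hat d=-C^{-1}F(u)$ such that

$$\langle C(d-\hat d),d\rangle=0,\qquad\|d-\hat d\|_C\le\eta\|\hat d\|_C,\qquad0\le\eta<1. \tag{5.1}$$

The tolerance here is measured in the energy norm, whereas [1] uses a residual criterion.

**Theorem 5.** *Let (G1) hold, let $C$ be positive definite, and let $r\in(0,1)$. Assume that $(1-r)C\le L$ and that (2.6) holds at $u$ for all pairs of increments, as is the case under Lemma 1 and in Theorem 4. If $d$ satisfies (5.1), then*

$$\mathcal E(u+d)\le\Big(1-\frac{1-r^2}{(1+\zeta)^2}\Big)\mathcal E(u),\qquad\zeta=\eta\sqrt{\frac{1+r}{(1-r)(1-\eta^2)}}.$$

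*Proof.* For $\eta=0$ this is (2.9), so let $\eta>0$. Put $a=\sup_{h\ne0}D(u,h)/\|h\|_C^2$, which is finite by (G1). Applying (2.6) to the pair $h$, $h/(1+r)$ gives $a\le r+\frac{1-r}{1+r}a$. Hence $a\le(1+r)/2$.

Let $\Delta=\Phi(u)-\Phi(u+d)$. The orthogonality in (5.1) yields

$$\Delta=\|d\|_C^2-D(u,d)\ge\frac{1-r}2\|d\|_C^2$$

and

$$\|d-\hat d\|_C^2\le\frac{\eta^2}{1-\eta^2}\|d\|_C^2\le\frac{2\eta^2\Delta}{(1-r)(1-\eta^2)}. \tag{5.2}$$

Put $e=u^*-u$ and apply (2.6) with $y=te$, where $0<t<1$. Using strong convexity and $L\ge(1-r)C$, we get

$$\begin{aligned}\frac\Delta{1-r^2}&\ge\Phi(u)-\Phi(u+te)+t\langle C(d-\hat d),e\rangle\\&\ge t\,\mathcal E(u)+\frac{t(1-t)(1-r)}2\|e\|_C^2-t\|d-\hat d\|_C\|e\|_C\\&\ge t\,\mathcal E(u)-\frac{t\|d-\hat d\|_C^2}{2(1-t)(1-r)}.\end{aligned}$$

Together with (5.2), this gives

$$\Big(\frac1t+\frac{\zeta^2}{1-t}\Big)\Delta\ge(1-r^2)\mathcal E(u).$$

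The choice $t=1/(1+\zeta)$ completes the proof. $\square$

Thus each method in Theorem 4 remains globally and linearly convergent under (5.1), uniformly in the mesh, for every fixed $\eta<1$.

## 6. An example with a homogeneous material

**Proposition 1.** *For every $\bar\alpha\in(0,1)$, none of the three one-step energy factors in Theorem 4 can be lowered, even for the homogeneous law (3.1). The factors in (b) and (c) are attained.*

*Proof.* Let $\Omega=(0,1)^3$ be clamped on $x_3=0$, and let $H=H_D^1(\Omega)^3$. Take constant material parameters with $\alpha=\bar\alpha$. Put

$$E=\frac{e_1\otimes e_3+e_3\otimes e_1}{\sqrt2},\qquad\ell(v)=Y(2\theta+\bar\alpha)\int_\Omega E:\varepsilon(v).$$

This load is a surface traction. For a measurable function $a:(0,1)\to[1,2]$, consider the shear displacement

$$v_a(x)=\frac Y{\sqrt2\,\mu_0}\Big(\int_0^{x_3}a\Big)e_1.$$

Its strain is $\frac Y{2\mu_0}a(x_3)E$, and its stress is $Y(\theta a+\bar\alpha)E$. Hence $u^*=v_2$ and

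$$\mathcal E(v_a)=\frac{\theta Y^2}{4\mu_0}\int_0^1(a-2)^2.$$

Suppose that $c=c_n\mu_n/\mu_0$ depends only on $x_3$ and that $c\ge\theta$. Substitution into the linear system shows that one step maps $v_a$ to $v_{a_+}$, where

$$a_+-2=(1-\theta/c)(a-2).$$

First take $a\equiv1$, so that $\mu_n^s=\mu_n^t=\mu_0$. In case (b) we have $c=1$, and the energy ratio is $\bar\alpha^2$. In case (c) we have $c=(1+\theta)/2$, and the ratio is $(\bar\alpha/(2-\bar\alpha))^2$. Both computations remain valid in every finite element space containing $x_3e_1$.

For case (a), take $a=1+\delta$ on $(0,\delta)$ and $a=1$ elsewhere, with $0<\delta<1$. Choose $\mu_n=\mu_n^t$. Then $m_n=1$, and $M_n\to1/\theta$ as $\delta\to0$. Outside the thin layer, $c\to(1+\theta)/(2\theta)$, while the layer contributes $O(\delta)$ to the energy errors. The ratio therefore tends to

$$\Big(1-\frac{2\theta^2}{1+\theta}\Big)^2=\Big(\frac{\bar\alpha(3-2\bar\alpha)}{2-\bar\alpha}\Big)^2.\qquad\square$$

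## 7. Conclusion

Spectral equivalence at the iterates alone cannot guarantee convergence of the QNVP method for semismooth operators beyond the threshold $q\sqrt{\beta_1/\beta_2}=1$. For strongly monotone Lipschitz potential operators, a quadratic majorant at the iterate removes this obstruction, and condition (2.3) describes the resulting one-step contraction exactly. In elasto-plasticity under Assumptions 3.1, the method of [1] therefore converges from every initial guess, for every $\bar\alpha<1$, at a mesh-independent rate.

The global factors are optimal for a single step in the worst case. The asymptotic rate for a particular problem may be better. We have not tested Preconditioner 3 numerically, and perfect plasticity, $\bar\alpha=1$, is not covered.
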